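Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A Short Proof of Convergence of the Relaxation Method for Systems of Convex Inequalities

This note gives a short proof of I. I. Eremin's theorems [1] on the system

$$f_j(x)\leqslant 0\qquad (j=1,2,\dots,m), \tag{1}$$

where the $f_j$ are convex differentiable functions on $R^{(n)}$. The theorems say that if (1) has a solution (respectively, a nonnegative solution) and the relaxation parameters stay in a closed subinterval of $(0,2)$, then the relaxation method converges to such a solution.

The proof consists of two substitutions into the tangent inequality. The first is classical and shows that the steps tend to zero. The second shows that a step taken *backwards* at least doubles the residual, so that the residual cannot be positive at a limit point. The second substitution replaces the bound on the gradients that the usual proofs require.

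**I.** We write $(x,y)$ for the scalar product. Let $C\subset R^{(n)}$ be closed, and let $\pi:R^{(n)}\to C$ satisfy

$$|\pi(x)-y|\leqslant|x-y|\qquad (x\in R^{(n)},\ y\in C).$$

Only two cases will occur: the whole space with the identity map, and the nonnegative orthant with the map that replaces negative coordinates by zeros.

Let $d$ be a continuous function on $R^{(n)}$ for which the set $M=\{y\in C\mid d(y)\leqslant0\}$ is nonempty, and let $0<\lambda_k\leqslant\beta<2$. Start from any $p_0\in C$. If $d(p_k)\leqslant 0$, put $p_{k+1}=p_k$. If $d(p_k)>0$, choose a vector $e_k\ne0$ and put

$$p_{k+1}=\pi(p_k-\lambda_ku_k),\qquad u_k=\frac{d(p_k)}{|e_k|^2}\,e_k. \tag{2}$$

The *tangent inequality* is the following condition, imposed whenever $d(p_k)>0$:

$$d(x)\geqslant d(p_k)+(e_k,x-p_k)\qquad\text{for all }x\in R^{(n)}. \tag{3}$$

A vector satisfying (3) is automatically nonzero, since otherwise $d$ would be positive everywhere and $M$ would be empty.

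**Lemma 1 (basic).** *If (3) holds and $\alpha=\inf_k\lambda_k>0$, then $\{p_k\}$ converges to a point of $M$.*

**Proof.** We may assume that $d(p_k)>0$ for all $k$, since otherwise the sequence stops at a point of $M$.

Substitute $x=y\in M$ in (3). This gives $(e_k,p_k-y)\geqslant d(p_k)$, that is, $(u_k,p_k-y)\geqslant|u_k|^2$. Hence

$$|p_{k+1}-y|^2\leqslant|p_k-y-\lambda_ku_k|^2\leqslant|p_k-y|^2-\lambda_k(2-\lambda_k)|u_k|^2. \tag{4}$$

Thus $|p_k-y|$ decreases to a limit, and $u_k\to0$ because $\lambda_k(2-\lambda_k)\geqslant\alpha(2-\beta)>0$.

Now substitute $x=p_k+u_k$ in (3). Since $(e_k,u_k)=d(p_k)$, we get

$$d(p_k+u_k)\geqslant 2\,d(p_k). \tag{5}$$

The sequence $\{p_k\}$ is bounded, so it has a subsequence converging to some $p'\in C$. Along this subsequence (5) yields $d(p')\geqslant2d(p')$. Therefore $d(p')\leqslant0$ and $p'\in M$. By (4) with $y=p'$, the distances $|p_k-p'|$ decrease. They tend to zero along a subsequence, so $p_k\to p'$. The lemma is proved.

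**Remark.** The monotonicity of the distances, and its use in the last step, go back to Agmon [2] and to Motzkin and Schoenberg [3]. The shortest earlier proof that I know is the one based on (4), usually attributed to Polyak [4]. Modern versions appear in [5, Fact 2.1 and Lemma 5.1], [6, §4.2] and [7, §2.1].

That proof passes from $u_k\to0$ to feasibility through the identity $d(p_k)=|e_k|\,|u_k|$. It therefore needs $\sup_k|e_k|<\infty$, as does the proof in [1]. This bound must be assumed, or deduced from the continuity of the gradients on a compact ball, or deduced from the local boundedness of the subdifferential [8, Theorem 24.7].

The gain over Polyak's argument lies in this one step. With (5), there is no bound to establish, and the passage to the limit uses only the continuity of $d$. Compared with [1], the proof also dispenses with the projection lemma, the equidistant plane of two limit points, and the enlargement of $M$ to a set with interior.

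Evaluating (3) at an auxiliary point is an old device. The point $p_k+e_k/|e_k|$ gives the usual proof of local boundedness of subgradients. The analysis of Shor and Nesterov for normalized steps avoids Lipschitz constants by using the projection of a solution onto the hyperplane $(e_k,x-p_k)=0$; see [9, §3.2]. I know of no earlier use of (5) for the present purpose.

Lemma 1 suffices for all three theorems below. For completeness, we also recover the general Lemma 2 of [1]. There the $e_k$ need not satisfy (3), their boundedness is a hypothesis, and the $\lambda_k$ may tend to zero. Its conditions $(*)$ and $(**)$ are equivalent to (6), and its setting is the case $C=R^{(n)}$.

**Lemma 2.** *In place of (3), assume that there is a constant $c$ such that, whenever $d(p_k)>0$,*

$$(e_k,p_k-y)\geqslant d(p_k)\quad\text{for all }y\in M,\qquad |e_k|\leqslant c. \tag{6}$$

*Then $\{p_k\}$ converges. Its limit belongs to $M$ if $\sum_k\lambda_k=\infty$, and in particular if $\inf_k\lambda_k>0$.*

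**Proof.** Again let $d(p_k)>0$ for all $k$. The first inequality in (6) is all that was used to obtain (4). Hence $\{p_k\}$ is bounded, and summing (4) gives $\sum_k\lambda_k|u_k|^2<\infty$.

Suppose that $\liminf_k|u_k|=0$. Since $d(p_k)\leqslant c|u_k|$, some limit point $p'$ lies in $M$. Then $p_k\to p'$ by (4) with $y=p'$.

Otherwise $|u_k|\geqslant\delta>0$ for all large $k$, so both $\sum_k\lambda_k$ and $\sum_k\lambda_k|u_k|$ are finite. This case is thus excluded when $\sum_k\lambda_k=\infty$. When it does occur, the estimate $|p_{k+1}-p_k|\leqslant\lambda_k|u_k|$ shows that $\{p_k\}$ is a Cauchy sequence. The lemma is proved.

**II.** In this section $C=R^{(n)}$, the map $\pi$ is the identity, and $p_0$ is arbitrary. Write $gf_j$ for the gradient of $f_j$. Each $f_j$ is continuous and satisfies

$$f_j(x)\geqslant f_j(p)+(gf_j(p),x-p)\qquad (x,p\in R^{(n)}). \tag{7}$$

Indeed, convexity gives $f_j(x)-f_j(p)\geqslant t^{-1}[f_j(p+t(x-p))-f_j(p)]$ for $0<t\leqslant1$, and we let $t\to0$.

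**Theorem 1.** *Let system (1) be consistent, and suppose that*

a) $0<\alpha\leqslant\lambda_k\leqslant\beta<2$;

b) $d(x)=\max_jf_j(x)$;

c) $e_k=gf_{j_k}(p_k)$, *where $j_k$ is any index with $f_{j_k}(p_k)=d(p_k)$.*

*Then the sequence (2) is well defined and converges to a solution of (1).*

**Proof.** The function $d$ is continuous, and $M$ is the solution set of (1). By (7),

$$d(x)\geqslant f_{j_k}(x)\geqslant d(p_k)+(e_k,x-p_k).$$

This is (3), so Lemma 1 applies.

Now fix positive constants $c_1,\dots,c_m$ and put $s(x)=\{j\mid f_j(x)>0\}$. An empty sum is taken to be zero.

**Theorem 2.** *Let system (1) be consistent, and suppose that*

a) $0<\alpha\leqslant\lambda_k\leqslant\beta<2$;

b) $d(x)=\sum_{j\in s(x)}c_jf_j(x)$;

c) $e_k=\sum_{j\in s(p_k)}c_j\,gf_j(p_k)$.

*Then the sequence (2) is well defined and converges to a solution of (1).*

**Proof.** We have $d=\sum_{j=1}^m c_j\max(f_j,0)$. Hence $d$ is continuous, and $M$ is the solution set of (1). By (7),

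$$d(x)\geqslant\sum_{j\in s(p_k)}c_jf_j(x)\geqslant d(p_k)+(e_k,x-p_k).$$

This is (3), so Lemma 1 applies.

**Remark.** Only (7) and the continuity of the $f_j$ were used. The same proofs therefore cover the known extension to nondifferentiable finite convex functions on $R^{(n)}$, with arbitrary subgradients in place of gradients. For linear inequalities the two methods are those of [2] and [10], as noted in [1].

**III.** For nonnegative solutions, take $C$ to be the nonnegative orthant and $\pi(x)=x^+$, the vector with coordinates $\max(x_i,0)$. The required inequality $|x^+-y|\leqslant|x-y|$ for $y\in C$ holds coordinate by coordinate.

**Theorem 3.** *Suppose that system (1) has a nonnegative solution. Let $\lambda_k$, $d$ and $e_k$ satisfy conditions* a)–c) *of Theorem 1 or of Theorem 2. Then, for any $p_0\geqslant0$, the sequence*

$$p_{k+1}=\begin{cases}\left[p_k-\lambda_k\dfrac{d(p_k)}{|e_k|^2}e_k\right]^+,& d(p_k)>0,\\[2mm] p_k,& d(p_k)\leqslant0,\end{cases}$$

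*is well defined and converges to a nonnegative solution of (1).*

**Proof.** Here $M$ is the set of nonnegative solutions of (1). The continuity of $d$ and inequality (3) were verified in Section II on all of $R^{(n)}$, for an arbitrary point $p_k$. So Lemma 1 applies.
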